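# Borel summation of perturbed Ornstein–Uhlenbeck stationary distributions: global stability and the Freidlin–Wentzell barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complete perturbation series of the stationary distribution of a finite-dimensional stochastic differential equation with additive noise. The drift is real-analytic, need not be a gradient, and satisfies growth and Lyapunov conditions at infinity. The expansion is made around the Ornstein–Uhlenbeck process obtained by linearizing at a linearly stable equilibrium, and the observables are analytic with polynomially bounded derivatives.

If the equilibrium attracts every deterministic trajectory, we prove that the series is Borel summable and that, for small coupling, its sum is the stationary expectation. Neither reversibility nor ellipticity is needed. For elliptic noise the converse holds in a sharp form: the largest interval along which all the Borel transforms continue analytically ends exactly at the Freidlin–Wentzell barrier of the basin of attraction. Under global attraction and Hörmander's condition, an explicit formula recovers the stationary distribution from the series at every coupling strength. This applies to hypoelliptically forced Galerkin truncations of the Navier–Stokes equations at every Reynolds number.

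**Keywords:** invariant measure, non-reversible diffusion, perturbation series, Borel summability, quasi-potential

## 1 Introduction

**The problem.** Fix a $d\times d$ matrix $A$ whose eigenvalues have positive real parts, a $d\times q$ matrix $\Sigma$, and a $q$-dimensional Brownian motion $W$. Let $\beta:\mathbb R^d\to\mathbb R^d$ be real-analytic, with $\beta(0)=0$ and $D\beta(0)=0$. For $\varepsilon>0$, consider
$$dY_t=\big[-AY_t+\varepsilon^{-1}\beta(\varepsilon Y_t)\big]dt+\Sigma\,dW_t. \tag{1.1}$$
As $\varepsilon\to0$ this becomes an Ornstein–Uhlenbeck (OU) equation. If $\beta$ is homogeneous of degree $m$, the perturbation is simply $\varepsilon^{m-1}\beta$. With $z=\varepsilon^2$, the process $Z=\varepsilon Y$ solves
$$dZ_t=F(Z_t)\,dt+\sqrt z\,\Sigma\,dW_t,\qquad F(x):=-Ax+\beta(x). \tag{1.2}$$
Its stationary distribution $\mu_z$ has a formal expansion
$$\mu_z(h):=\int h\,d\mu_z\ \sim\ \sum_{n\ge0}a_n(h)z^n, \tag{1.3}$$
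whose coefficients are computed by finite linear algebra. For homogeneous polynomials $h$, this is, up to a power of $\varepsilon$, the expansion of the stationary moments of $Y$ around those of the OU process.

Gobet and She [GS16] obtained the first two corrections to the stationary distribution of a reversible OU process under a small bounded perturbation of the drift. They note that higher orders could be derived. Their experiments suggest that, for a strong perturbation, the second correction can make the approximation worse. This leads to the question studied here: *when does the complete series determine the stationary distribution, and for how strong a perturbation?*

Under growth and Lyapunov conditions at infinity, and for analytic observables with polynomially bounded derivatives, we prove the following.

- If $0$ is globally attracting for $\dot x=F(x)$, then (1.3) is Borel summable for every $\Sigma$, and its sum is $\mu_z(h)$ for small $z$ (Theorem 1).
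- If $\Sigma\Sigma^\top$ is non-singular, all the Borel transforms continue up to the Freidlin–Wentzell cost of leaving the basin of $0$, and they do not all continue to any larger value (Theorem 2). So summability for all observables is *equivalent* to global attraction.
- Under global attraction and Hörmander's condition, the series determines $\mu_z$ for *every* $z>0$ through an explicit formula (Theorem 3).

A summation method is needed, since the series can diverge factorially (Proposition 4).

**Background results.** For perturbations that are relatively bounded with respect to the unperturbed generator, the expansion of the invariant measure converges at small coupling; see for instance [Ram09, IOS17]. These arguments do not cover polynomial nonlinearities such as those of fluid mechanics, where the expansion goes back to Wyld [Wyl61]. Small-noise asymptotics of invariant densities are obtained in [She86, Mik88, LMN25]. They rely on regularity of the quasi-potential, which can fail for non-gradient drifts [GT85]. Dyatlov and Zworski [DZ15] prove that simple resonances of Anosov flows are smooth in the noise intensity up to zero. An asymptotic expansion alone does not determine the function being expanded.

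Borel summability is classical for anharmonic oscillators [GGS70], and is often established through the Nevanlinna–Sokal criterion [Sok80]. For a gradient drift, $\mu_z(h)$ is a ratio of explicit Laplace integrals, whose Borel singularities come from critical values of the potential; see [SSV17]. The principle that instanton actions locate Borel singularities is familiar in physics [Lip77]. As far as we know, neither summability nor this principle has been proved for stationary distributions of general non-gradient diffusions. We assume nothing about the regularity of the quasi-potential or about the dynamics on the boundary of the basin.

**Summation strategy.** We bound $\mu_z(h)$ for complex $z$ in a disc tangent to the imaginary axis. The bound is an energy estimate in a Sobolev space adapted to the flow, an idea taken from the theory of Ruelle resonances [FS11, DZ15]. We then show that the inverse Laplace transform of $\mu_z(h)$ has a finite speed of propagation. This reduces its analyticity to a local estimate of Ovsyannikov type. The converse uses Gaussian test functions and subharmonicity, in the spirit of the microlocal proof of Holmgren's theorem [Sjö82].

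**Outline of the paper.** Section 2 constructs and estimates the coefficients. Section 3 states and proves the summability theorem and its converse. Section 4 treats arbitrary coupling, examples and divergence.

**Notations and basic definitions.**

*Operators.* The columns of $\Sigma$ are $\sigma_1,\dots,\sigma_q$. We write
$$\nabla_\Sigma=\Sigma^\top\nabla,\qquad \Delta_\Sigma=\tfrac12\sum_i(\sigma_i\cdot\nabla)^2,\qquad L_z=F\cdot\nabla+z\Delta_\Sigma .$$
The tensor of derivatives of order $j$ is $D^jv$, with its Euclidean norm. The $L^2$ product is $\langle\cdot,\cdot\rangle$.

*Functions.* $\mathcal T$ is the space of smooth functions $\mathbb R^d\to\mathbb C$ whose derivatives of each order $j\geq0$ grow at most polynomially. $\mathcal A$ is the subspace of real-analytic ones. It contains the polynomials and the functions $e^{i\xi\cdot x}$. We set
$$\mathcal H^k_V=\{h:e^{-V}h\in H^k(\mathbb R^d)\},\qquad \|h\|_{k,V}=\|e^{-V}h\|_{H^k}.$$

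**Definition 1.** The Borel transform of (1.3) is $\widehat h(s)=\sum_n a_n(h)s^n/n!$. It *continues along* an interval containing $0$ if it converges near $0$ and extends holomorphically to a complex neighbourhood of that interval. The series is *Borel summable* if $\widehat h$ continues along $[0,\infty)$ and grows at most exponentially on this half-line.

*Generic constants.* The positive constants $c,C$ may change from line to line. They may depend on the model, in particular on $d$.

## 2 Preliminary results

By Lyapunov's theorem, $A+A^\top$ is positive definite after a linear change of coordinates. Our statements are invariant under such changes, so we use these coordinates in the proofs of Sections 2 and 3.

### 2.1 The deterministic flow

**Lemma 1.** *Let $F$ be a smooth vector field on an open subset of $\mathbb R^d$ or $\mathbb C^d$, with $F(0)=0$ and $DF(0)=-A$. Let $\phi_t$ be its flow in real time. Let $\mathcal B$ be the open set of points whose trajectory exists for all $t\ge0$ and tends to $0$. There is $a>0$ such that:*

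*i) $|D^j\phi_t|\le C_{K,j}e^{-at}$ on each compact $K\subset\mathcal B$, for every $j\ge0$;*

*ii) there is a locally Lipschitz function $\Theta$ on $\mathcal B$, with compact sublevel sets, such that $\Theta(0)=0$, $\Theta(x)\ge|x|$ and $\Theta\circ\phi_t\le e^{-at}\Theta$.*

*Proof.* On a small ball around $0$, the symmetric part of $DF$ is at most $-a$. The flow maps $K$ into this ball in finite time, which gives i) for $j=0,1$. For $j\ge2$, the source term in the variational equation is $O(e^{-2at})$ by induction, and i) follows.

For ii), put $\omega(x)=|x|\big(1+1/\operatorname{dist}(x,\mathcal B^c)\big)$, with $1/\infty=0$, and $\Theta=\sup_{t\ge0}e^{at}\omega\circ\phi_t$. The sublevel sets of $\omega$ are compact in $\mathcal B$. By i), the functions in the supremum are locally bounded and locally Lipschitz, uniformly in $t$. The other properties are immediate. ∎

### 2.2 The coefficients of the expansion

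From now on $\mathcal B\subset\mathbb R^d$ is the basin of $0$ for the drift in (1.2). For $g\in C^\infty(\mathcal B)$, set
$$Gg=\int_0^\infty\big(g\circ\phi_t-g(0)\big)dt,\qquad Tg=\Delta_\Sigma Gg .$$
By Lemma 1 these functions are smooth on $\mathcal B$, and
$$F\cdot\nabla Gg=g(0)-g,\qquad L_zGg=g(0)-g+zTg. \tag{2.1}$$
Formally, (2.1) gives $\mu_z(g)=g(0)+z\mu_z(Tg)$. The coefficients of (1.3) are therefore defined by
$$a_n(h):=(T^nh)(0). \tag{2.2}$$
The operator $Ax\cdot\nabla$ is invertible on homogeneous polynomials of positive degree. So (2.1) determines the Taylor series of $Gg$ degree by degree, and $a_n(h)$ is a finite linear combination of derivatives of $h$ at $0$.

The next result shows that $T$ acts on analytic functions like an operator of order one.

**Proposition 1.** *Let $F$ and $h$ be real-analytic on $\mathbb R^d$. For every compact $K\subset\mathcal B$ and every $k$, there is $C$ such that $\|T^nh\|_{C^k(K)}\le C^{n+1}n!$ for all $n$.*

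*Proof.* Extend $F$ and $h$ holomorphically to a neighbourhood of $\mathbb R^d$ in $\mathbb C^d$, and apply Lemma 1 there. The operators $G$ and $T$ preserve holomorphic functions on the complex basin. Write $\Omega_r=\{\Theta\le r\}$ and $|f|_r=\sup_{\Omega_r}|f|$. Choose $\rho$ with $K\subset\{\Theta<\rho\}$. Since $\Theta$ is Lipschitz near $\Omega_{4\rho}$, Cauchy's inequality gives
$$|\Delta_\Sigma f|_r\le C(r'-r)^{-2}|f|_{r'},\qquad \rho\le r<r'\le4\rho. \tag{2.3}$$

Let $\rho\le r<r'\le2\rho$. We estimate the integrand in $Tf=\int_0^\infty\Delta_\Sigma(f\circ\phi_t)dt$.

If $e^{at}\le2$, then $|f\circ\phi_t|_{r'e^{at}}\le|f|_{r'}$. Hence
$$|\Delta_\Sigma(f\circ\phi_t)|_r\le C(r'-r+\rho at)^{-2}|f|_{r'}.$$

If $e^{at}\ge2$, then $\phi_t$ maps $\Omega_{2r'}$ into $\Omega_{r'}\cap\{|x|\le4\rho e^{-at}\}$. As $\Omega_\rho$ contains a ball around $0$, the Schwarz lemma gives $|f(x)-f(0)|\le C|x|\,|f|_{r'}$ on $\Omega_{r'}$. Applying (2.3) to $f\circ\phi_t-f(0)$ between the levels $r$ and $2r'$, we get
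$$|\Delta_\Sigma(f\circ\phi_t)|_r\le Ce^{-at}|f|_{r'}.$$

Integration in $t$ yields $|Tf|_r\le C(r'-r)^{-1}|f|_{r'}$. Using $n$ equal steps between $\rho$ and $2\rho$ gives $|T^nh|_\rho\le(Cn/\rho)^n|h|_{2\rho}$. Cauchy's inequality near $K$ concludes the proof. ∎

## 3 Main summability results

We use the following assumptions.

**(H-i)** The eigenvalues of $A$ have positive real parts. The components of $\beta$ belong to $\mathcal A$, and $\beta(0)=0$, $D\beta(0)=0$.

**(H-ii)** There is a polynomial $V$ with $V(x)\ge c|x|^2$ such that $\ell:=-F\cdot\nabla V$ satisfies, as $|x|\to\infty$,
$$\ell\to+\infty,\qquad |DF|=o(\ell),\qquad |D^jF|+|D^j\ell|+|D^{j-1}\nabla_\Sigma V|^2=O(\ell)\quad\text{for each } j\ge1 .$$
We set $w:=1+|\ell|$.

**(H-iii)** The origin is globally attracting: $\mathcal B=\mathbb R^d$.

Examples are given in Section 4.2. A vector field is called *admissible* if it satisfies (H-i)–(H-iii) with $\mathcal T$ in place of $\mathcal A$.

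### 3.1 Strategy

**Complex noise intensity.** In a weighted energy estimate, the term $z\Delta_\Sigma$ contributes at most
$$-\tfrac12(\operatorname{Re}z)E+C|z|\sqrt{EN}+C|z|N.$$
Here $E$ is a Dirichlet form and $N$ is the squared norm dissipated by the drift. This expression is at most $CN|z|^2/\operatorname{Re}z$. For small $R$, the drift therefore absorbs it on the whole disc
$$D_R:=\{z\in\mathbb C:\operatorname{Re}(1/z)>1/R\}.$$

**Passing to the Borel plane.** In the variable $1/z$ this disc is a half-plane, so $\mu_z(h)$ is a Laplace transform. Regions of mass $O(e^{-S/z})$ do not affect the inverse transform on $[0,S]$. Hence the local bound of Proposition 1 suffices, and no control of $T^nh$ at infinity is needed.

### 3.2 Borel summability and its obstruction

**Theorem 1 (Borel summability).** *Assume (H-i)–(H-iii). There is $R>0$ such that (1.2) has a unique stationary distribution $\mu_z$ for $0<z<R$, and the following holds for every $h\in\mathcal A$. The Borel transform $\widehat h$ continues along $[0,\infty)$, it satisfies $|\widehat h(s)|\le C_he^{s/R}$ there, and*
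$$\mu_z(h)=\int_0^\infty e^{-t}\,\widehat h(zt)\,dt,\qquad 0<z<R. \tag{3.1}$$
*Moreover, for $0<z\le R/2$ and all $N\ge0$,*
$$\Big|\mu_z(h)-\sum_{n<N}a_n(h)z^n\Big|\le C_h^{N+1}N!\,z^N. \tag{3.2}$$

Now let $\Sigma\Sigma^\top$ be non-singular. The *action* of a path $\gamma$ is
$$\tfrac12\int\big|(\Sigma\Sigma^\top)^{-1/2}\big(\dot\gamma-F(\gamma)\big)\big|^2dt.$$
The quasi-potential $U(x)$ is the infimum of the action over paths from $0$ to $x$ of any finite duration. The Freidlin–Wentzell barrier is
$$S_*:=\inf_{x\notin\mathcal B}U(x).$$
It is infinite exactly when (H-iii) holds.

**Theorem 2 (The barrier in the Borel plane).** *Assume (H-i) and (H-ii), and that $\Sigma\Sigma^\top$ is non-singular. Then $S_*>0$, and:*

*i) for every $h\in\mathcal A$, $\widehat h$ continues along $[0,S_*)$;*

*ii) for every $S_1>S_*$, there is a bounded $h\in\mathcal A$ such that $\widehat h$ does not continue along $[0,S_1]$.*

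*Consequently, (1.3) is Borel summable for every $h\in\mathcal A$ if and only if the origin is globally attracting.*

The observable in ii) may depend on $S_1$, and we do not claim that it can be chosen polynomial.

### 3.3 Proof of Theorem 1

**Step 1) Preliminary estimates.** By (H-ii), we may fix $\kappa>0$ such that $\kappa|\nabla_\Sigma V|^2\le\ell$ outside a ball.

**Lemma 2.** *Let $F$ be smooth and satisfy (H-ii). For every $z>0$, the process (1.2) does not explode and has a stationary distribution. Every stationary distribution $\mu$ has finite moments of all orders. There are $v_1,C$ such that, for $0<z\le1$,*
$$\mu(e^{\kappa V/z})\le Ce^{\kappa v_1/z}. \tag{3.3}$$

*Proof.* For $f=e^{\kappa V/z}$, we have
$$L_zf=\frac\kappa z f\Big(-\ell+\frac\kappa2|\nabla_\Sigma V|^2+z\Delta_\Sigma V\Big).$$
Note that $\Delta_\Sigma V=O(\sqrt w)$. For $z$ in a bounded interval, the bracket is thus at most $-1$ on some set $\{V\ge v_1\}$, and bounded elsewhere. So $L_zf\le(\kappa/z)(Ce^{\kappa v_1/z}-f)$. All assertions follow by the usual Lyapunov argument [Kha12]. ∎

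We record one consequence. Suppose that $0<z\le\min(1,\kappa/3)$, $u\in C^2$, and $|u|+|\nabla u|+|L_zu|\le Ce^{3V/2}$. Under a stationary distribution $\mu$, the stochastic integral in Itô's formula for $u(Z_t)$ is then a martingale. Hence
$$\mu(L_zu)=0. \tag{3.4}$$

**Step 2) The Poisson equation for complex $z$.**

**Proposition 2.** *Let $F$ be admissible. For every sufficiently large $k$, there are $R\le\min(1,\kappa/3)$ and $C$ such that, for all $h\in\mathcal H^k_V$:*

*i) there is a holomorphic function $m_h$ on $D_R$, with $|m_h|\le C\|h\|_{k,V}$, such that $m_h(z)=\mu(h)$ for every $z\in(0,R)$ and every stationary distribution $\mu$ of (1.2);*

*ii) there is $u\in\mathcal H^k_V$ with $F\cdot\nabla u=h(0)-h$.*

*In particular, the stationary distribution is unique for $0<z<R$.*

*Proof.* *(a) The weight.* Let $\Lambda(x)$ be the largest eigenvalue of the symmetric part of $DF(x)$. It is negative at $0$. So for all large $k>3+d/2$, the inequality
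$$k\Lambda-\tfrac12\operatorname{div}F-\ell\le-w/2$$
holds near $0$. By (H-ii), it also holds outside a ball. Choose $\zeta\ge0$ in $C_c^\infty(\mathbb R^d\setminus\{0\})$ such that it holds everywhere after subtracting $\zeta$ from the left side.

The function $G\zeta$ is smooth by (H-iii). It is bounded, because a trajectory contributes to it only after meeting $\operatorname{supp}\zeta$. Fix $\chi\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ on $[0,1]$, and set
$$\Psi=V+\chi(V/n)\,G\zeta .$$
For large $n$, we have $F\cdot\nabla\Psi=-\ell-\zeta+O(w/n)$. We fix $n$ so large that the functions
$$e_j:=j\Lambda-\tfrac12\operatorname{div}F+F\cdot\nabla\Psi$$
satisfy $e_k\le-w/4$ everywhere. For $j<k$, we have $e_j\le-w/4$ outside some ball $K$.

Since $\Psi-V$ has compact support, $\|e^{-\Psi}h\|_{H^k}$ is equivalent to $\|h\|_{k,V}$. We write $u=e^\Psi v$ and define
$$\mathcal M_zv=e^{-\Psi}\big(L_zu-u(0)\big),\qquad N_j=\int w|D^jv|^2,\qquad N=\sum_{j\le k}N_j .$$
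In (b)–(d), $v$ belongs to $C_c^\infty(\mathbb R^d;\mathbb C)$.

*(b) The transport term.* Let $\mathcal Xv=F\cdot\nabla v+(F\cdot\nabla\Psi)v$. Differentiate it $j$ times and pair the result with $D^jv$. The terms with exactly one derivative on $F$ in $F\cdot\nabla v$ contribute at most $j\Lambda|D^jv|^2$. The terms involving $D^iv$ with $i<j$ have coefficients $O(w)$, by (H-ii). An integration by parts and Young's inequality give
$$\begin{aligned}\operatorname{Re}\langle D^j\mathcal Xv,D^jv\rangle&\le\int e_j|D^jv|^2+C\sum_{i<j}\sqrt{N_iN_j}\\&\le-\tfrac18N_j+C\sum_{i<j}N_i+C\,\mathbf 1_{j<k}\|D^jv\|_{L^2(K)}^2 .\end{aligned}$$
Set $(v,v')=\sum_{j\le k}\vartheta^j\langle D^jv,D^jv'\rangle$. For small $\vartheta>0$, the sums over $i<j$ are absorbed by the negative terms. Next, use the interpolation inequality $\|v\|^2_{H^{k-1}(K)}\le\eta\|v\|^2_{H^k(K)}+C_\eta\|v\|^2_{L^2(K)}$ with small $\eta$. We obtain
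$$\operatorname{Re}(\mathcal Xv,v)\le-cN+C\|v\|^2_{L^2(K)}.$$
Since $\mathcal M_0v=\mathcal Xv-u(0)e^{-\Psi}$ and $e^{-\Psi}\in H^k$, it follows that
$$\operatorname{Re}(\mathcal M_0v,v)\le-cN+C\big(|u(0)|^2+\|u-u(0)\|^2_{L^2(K)}\big). \tag{3.5}$$

*(c) Removing the compact error.* With $u'=e^\Psi v'$, define the non-negative Hermitian form
$$\mathcal Q(v,v')=u(0)\overline{u'(0)}+\int_0^\infty\!\!\int_K\big(u\circ\phi_t-u(0)\big)\overline{\big(u'\circ\phi_t-u'(0)\big)}\,dx\,dt .$$
By Lemma 1, $|\mathcal Q(v,v')|\le C\|v\|_{C^1(K')}\|v'\|_{C^1(K')}$ for some ball $K'$.

The function $e^\Psi\mathcal M_0v=F\cdot\nabla u-u(0)$ equals $-u(0)$ at the origin. Also, $(F\cdot\nabla u)\circ\phi_t=\partial_t(u\circ\phi_t)$. Therefore
$$\operatorname{Re}\mathcal Q(\mathcal M_0v,v)=-|u(0)|^2-\tfrac12\|u-u(0)\|^2_{L^2(K)}.$$
Put $[v,v']=(v,v')+M\mathcal Q(v,v')$, which is an equivalent inner product on $H^k$. For large $M$, (3.5) gives $\operatorname{Re}[\mathcal M_0v,v]\le-cN$.

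*(d) The noise term.* We have $\mathcal M_z=\mathcal M_0+z\mathcal D$, where
$$\mathcal Dv=\Delta_\Sigma v+\nabla_\Sigma\Psi\cdot\nabla_\Sigma v+\big(\tfrac12|\nabla_\Sigma\Psi|^2+\Delta_\Sigma\Psi\big)v .$$
The vector $\nabla_\Sigma\Psi$ and its derivatives are $O(\sqrt w)$. The coefficient of $v$ and its derivatives are $O(w)$.

Let $E=(\nabla_\Sigma v,\nabla_\Sigma v)$. Then $(\Delta_\Sigma v,v)=-E/2$. By the Sobolev embedding, $|\mathcal Q(\mathcal Dv,v)|\le C\|v\|^2_{C^3(K')}\le CN$. For $z\in D_R$, we deduce
$$\operatorname{Re}[z\mathcal Dv,v]\le-\tfrac12(\operatorname{Re}z)E+C|z|\sqrt{EN}+C|z|N\le C\frac{|z|^2}{\operatorname{Re}z}N\le CRN .$$
For small $R$, we conclude that
$$\operatorname{Re}[\mathcal M_zv,v]\le-c\|v\|^2_{H^k},\qquad z\in D_R\cup\{0\}. \tag{3.6}$$

*(e) Solving the equation.* Take increasing finite-dimensional spaces $\mathcal E_n\subset C_c^\infty$ whose union is dense in $C_c^\infty$. By (3.6), there is a unique $v_n(z)\in\mathcal E_n$ such that
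$$[\mathcal M_zv_n(z)+e^{-\Psi}h,\varphi]=0\quad\text{for all }\varphi\in\mathcal E_n .$$
It is holomorphic in $z\in D_R$, and $\|v_n(z)\|_{H^k}\le C\|h\|_{k,V}$. By Montel's theorem, the values of $e^\Psi v_n(z)$ at $x=0$ converge along a subsequence to a holomorphic function $m_h(z)$ with the required bound.

Fix $z\in[0,R)$. Along a further subsequence, $v_n(z)$ converges to some $v$, weakly in $H^k$ and locally in $C^3$. Put $g=\mathcal M_zv+e^{-\Psi}h$ and $J=\sum_{j\le k}\vartheta^j(-\Delta)^j$. Then $g$ is $C^1$ and has polynomial growth, and
$$\langle g,J\varphi\rangle+M\mathcal Q(g,\varphi)=0\quad\text{for all }\varphi\in C_c^\infty .$$
The second term is continuous in $\varphi$ for the $H^k$ norm, so $Jg\in H^{-k}$. Since $g$ is tempered, the Fourier transform shows that $g\in H^k$. By density $[g,g]=0$, so $g=0$.

Thus $u=e^\Psi v\in\mathcal H^k_V$ solves $L_zu=u(0)-h$. For $z>0$, (3.4) gives $\mu(h)=u(0)=m_h(z)$, which proves i). For $z=0$, evaluating the equation at the origin gives $u(0)=h(0)$, which proves ii). ∎

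**Step 3) Finite speed of propagation.** Let $F$ be admissible, and fix $k,R$ as in Proposition 2. The function $\lambda^{-1}m_h(1/\lambda)$ belongs to the Hardy space $H^2$ of the half-plane $\operatorname{Re}\lambda>1/R$. By the Paley–Wiener theorem, there is a unique function $b_h$ such that
$$\mu_z(h)=\frac1z\int_0^\infty e^{-s/z}b_h(s)\,ds\quad(0<z<R),\qquad\|e^{-s/R}b_h\|_{L^2(0,\infty)}\le C\|h\|_{k,V}. \tag{3.7}$$
The map $h\mapsto b_h$ is linear, and $b_1=1$.

**Lemma 3.** *Let $K$ be compact, with $\mu_z(K^c)=O(e^{-S/z})$ as $z\downarrow0$. If $h\in\mathcal H^k_V$ vanishes on $K$, then $b_h=0$ almost everywhere on $[0,S]$.*

*Proof.* We have $|h|\le Ce^V\mathbf 1_{K^c}$. Split $\mu_z(|h|)$ at the level $V=v_1+S/\kappa$. The hypothesis bounds the lower part and (3.3) bounds the upper part, so $\mu_z(h)=O(e^{-S/z})$.

The entire function $f(\lambda)=\int_0^Se^{\lambda(S-s)}b_h(s)ds$ has exponential type and is bounded on $\operatorname{Re}\lambda\le0$. For real $\lambda\to+\infty$,
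$$f(\lambda)=\lambda^{-1}e^{\lambda S}\mu_{1/\lambda}(h)-\int_S^\infty e^{-\lambda(s-S)}b_h(s)\,ds\longrightarrow0 .$$
The Phragmén–Lindelöf principle in the two right quadrants shows that $f$ is bounded. By Liouville's theorem $f=0$, and the claim follows. ∎

**Step 4) Identification of the Borel transform.** For use in Theorem 2, we allow the drift to be modified away from a compact set.

**Proposition 3.** *Let $F$ satisfy (H-i). Let $\widetilde F$ be admissible and equal to $F$ on a compact set $K\subset\mathcal B$. Suppose that its stationary distributions satisfy $\widetilde\mu_z(K^c)=O(e^{-S/z})$ for some $S>0$. Define $k$ and $b_h$ by (3.7) for $\widetilde F$.*

*Then, for every $h\in\mathcal A$, $\widehat h$ continues along $[0,S]$ and equals $b_h$ almost everywhere there. Moreover, for every compact neighbourhood $K'$ of $K$,*
$$\|\widehat h\|_{L^2(0,S)}\le C_{K'}\|h\|_{C^k(K')}. \tag{3.8}$$

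*Proof.* Choose a smooth function $\chi_0$, compactly supported in $\mathcal B\cap K'$ and equal to $1$ near $K$. For $g\in C^\infty(\mathcal B)$, let $\mathsf b[g]$ be the restriction of $b_{\chi_0g}$ to $[0,S]$. By (3.7),
$$\|\mathsf b[g]\|_{L^2(0,S)}\le C\|g\|_{C^k(\operatorname{supp}\chi_0)}. \tag{3.9}$$
By Lemma 3, $\mathsf b[h]=b_h$ on $[0,S]$.

Let $u=\chi_0Gg\in C_c^\infty$. Stationarity gives $\widetilde\mu_z(\widetilde F\cdot\nabla u)+z\widetilde\mu_z(\Delta_\Sigma u)=0$. Inverting the Laplace transform, we get
$$b_{\widetilde F\cdot\nabla u}(s)=-\int_0^sb_{\Delta_\Sigma u}(r)\,dr.$$
On $K$, we have $\widetilde F\cdot\nabla u=g(0)-g$ and $\Delta_\Sigma u=Tg$. Lemma 3 therefore yields, after modification on a null set,
$$\mathsf b[g](s)=g(0)+\int_0^s\mathsf b[Tg](r)\,dr,\qquad0\le s\le S. \tag{3.10}$$

By iteration, $\mathsf b[h]$ is smooth and its $n$-th derivative is $\mathsf b[T^nh]$, which equals $a_n(h)$ at $s=0$. Combining (3.9), (3.10) and Proposition 1 gives
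$$\sup_{[0,S]}\big|\mathsf b[T^nh]\big|\le C^{n+1}n!.$$
So $\mathsf b[h]$ extends holomorphically near $[0,S]$, and its Taylor series at $0$ is $\widehat h$. The bound (3.8) follows from (3.9). ∎

**Step 5) Conclusion.** For any $S>0$, apply Proposition 3 with $\widetilde F=F$ and $K=\{V\le v_1+S/\kappa\}$. Its hypothesis holds by (3.3). Thus $\widehat h$ continues along $[0,\infty)$ and equals $b_h$, and (3.7) becomes (3.1).

For the pointwise bound, note that $V/2$ also satisfies (H-ii). Proposition 2 ii) gives $u\in\mathcal H^{k+2}_{V/2}$ with $F\cdot\nabla u=h(0)-h$. Then $g=\Delta_\Sigma u$ belongs to $\mathcal H^k_V$, and (3.4) gives $\mu_z(h)=h(0)+z\mu_z(g)$. Hence $\widehat h(s)=h(0)+\int_0^sb_g$, which is $O(e^{s/R})$ by (3.7).

Finally, choose $r>0$ with $|a_n(h)|/n!\le C(2r)^{-n}$. Treating $s\le r$ and $s\ge r$ separately, we find
$$\Big|\widehat h(s)-\sum_{n<N}a_n(h)\frac{s^n}{n!}\Big|\le C(s/r)^Ne^{s/R},\qquad s\ge0 .$$
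Inserting this in (3.1) proves (3.2). ∎

### 3.4 Proof of Theorem 2

Write $K_S=\{U\le S\}$. The function $U$ is continuous, because nearby points can be joined with small action.

**Step 1) Geometry of the barrier.**

**Lemma 4.** *The sets $K_S$ are compact, and $S_*>0$. If $S_*<\infty$, then:*

*i) there is $c_0>0$ with $\operatorname{dist}(K_{S_*-t},\mathcal B^c)^2\ge4c_0t$ for $0<t\le S_*$;*

*ii) $\operatorname{dist}(\{U<S_*\},\mathcal B^c)=0$.*

*Proof.* Write a path as $\dot\gamma=F(\gamma)+\Sigma\xi$, with action $\frac12\int|\xi|^2$. Outside a ball,
$$\frac d{dt}V(\gamma)\le-\ell+\frac\kappa2|\nabla_\Sigma V|^2+\frac{|\xi|^2}{2\kappa}\le\frac{|\xi|^2}{2\kappa}.$$
Hence $U\ge\kappa V-C$, and $K_S$ is compact.

Next, let $K\subset\mathcal B$ be compact. We claim that all paths from $K$ to $\mathcal B^c$ have action at least some $\eta>0$. Choose $\rho>0$ with $K\subset\{\Theta\le\rho\}$. By Gronwall's inequality, a path starting in $\{\Theta\le\rho\}$ with small action $\eta$ stays within $C\sqrt\eta$ of the deterministic trajectory for one unit of time. By Lemma 1 it then stays in $\{\Theta\le2\rho\}$, and lies in $\{\Theta\le\rho\}$ at time $1$. Iteration proves the claim. With $K=\{0\}$, it gives $S_*>0$.

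For i), let $x\in K_{S_*}$ and $x'\notin\mathcal B$, with $|x-x'|\le1$. The path $t\mapsto\phi_t(x')+(1-t)(x-x')$, $0\le t\le1$, joins $x$ to $\phi_1(x')\notin\mathcal B$. Its action is at most $C|x-x'|^2$. So
$$S_*-U(x)\le C|x-x'|^2.$$
This also holds when $|x-x'|>1$, provided $C\ge S_*$.

If ii) failed, the closure $K$ of $\{U<S_*\}$ would be compact in $\mathcal B$. Take the corresponding $\eta\le S_*$, and a path from $0$ to $\mathcal B^c$ with action less than $S_*+\eta/2$. When its accumulated action equals $S_*-\eta/2$, it lies in $K$. The rest of the path has action less than $\eta$, which contradicts the claim. ∎

**Step 2) Continuation below the barrier.** We use the following case of [FW98, Chapter 4, Theorem 4.3]. Suppose that $\widetilde F$ is admissible and equals $-x$ outside a ball, and that $\Sigma\Sigma^\top$ is non-singular. Let $\widetilde U$ be its quasi-potential. Then, for every open set $D$ with compact smooth boundary,
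$$\lim_{z\downarrow0}z\log\widetilde\mu_z(D)=-\inf_D\widetilde U. \tag{3.11}$$

**Lemma 5.** *Let $0<S<S'<S_*$. There is an admissible $\widetilde F$, equal to $F$ near $K_{S'}$, such that $\widetilde\mu_z(K_{S'}^c)=O(e^{-S/z})$ and*
$$\liminf_{z\downarrow0}z\log\widetilde\mu_z\big(B(x_0,\rho)\big)\ge-U(x_0)\qquad(x_0\in K_S,\ \rho>0). \tag{3.12}$$

*Proof.* Let $\chi_1$ be a cutoff equal to $1$ near $0$ and supported in a ball where $x\cdot F\le-c|x|^2$. The field $F_1=\chi_1F-(1-\chi_1)x$ satisfies $x\cdot F_1\le-c|x|^2$ everywhere.

Choose $\rho'$ such that the forward-invariant set $O=\{\Theta<\rho'\}$ contains $K_{S'}$. Choose $t$ with $\phi_t(O)\subset\{\chi_1=1\}$. Let $\Phi$ be the time-$t$ map of a smooth compactly supported field that equals $F$ on $O$. Define
$$\widetilde F=(D\Phi)^{-1}\,F_1\circ\Phi .$$
This field is conjugate to $F_1$, so $0$ is globally attracting. It equals $F$ on $O$, where $\Phi=\phi_t$. It equals $-x$ outside a ball. Hence it is admissible, with $V=|x|^2$.

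A path from $0$ whose action for either field is less than $S'$ stays in $\{U<S'\}$, where the two actions agree. So $\widetilde U=U$ on $\{U<S'\}$, and $\widetilde U\ge S'$ elsewhere. Now (3.11) gives (3.12). For the upper bound, take $S''\in(S,S')$ and a smooth bounded open neighbourhood of $K_{S''}$ with closure in $\{U<S'\}$. Then apply (3.11) to its exterior. ∎

Proposition 3, with $K=K_{S'}$, now proves assertion i) of the theorem. The sets $K_{S'}$ decrease to $K_S$ as $S'\downarrow S$. So (3.8) shows that, for $0<S<S_*$ and every compact neighbourhood $K'$ of $K_S$, there are $k,C$ such that
$$\sup_{[0,S]}|I_h|\le C\|h\|_{C^k(K')}\quad\text{for all }h\in\mathcal A,\qquad\text{where } I_h(s):=\int_0^s\widehat h . \tag{3.13}$$

**Step 3) Uniform bounds from a hypothetical continuation.** Suppose that ii) fails for some $S_1>S_*$. Let $X_\eta$ be the Banach space of bounded holomorphic functions on $\{x\in\mathbb C^d:|\operatorname{Im}x|<\eta\}$. Its elements restrict to bounded members of $\mathcal A$.

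For $j\ge1$, consider the set of $h\in X_\eta$ such that $I_h$ extends holomorphically to the $1/j$-neighbourhood of $[0,S_1]$, with modulus at most $j$. This set is convex and symmetric. It is closed, by Montel's theorem and the continuity of each $a_n$. These sets cover $X_\eta$. By Baire's theorem, there are a complex neighbourhood $\mathcal N_\eta$ of $[0,S_1]$ and a constant $C_\eta$ such that
$$\sup_{\mathcal N_\eta}|I_h|\le C_\eta\|h\|_{X_\eta}\quad\text{for all }h\in X_\eta. \tag{3.14}$$

Fix $0<r<\min(S_*,S_1-S_*)$ with $\{|s-S_*|\le r\}\subset\mathcal N_1$. Let $y\in(0,r/4)$, to be chosen below. By Lemma 4 ii), there is $x_0$ such that
$$U(x_0)<S_*,\qquad\operatorname{dist}(x_0,\mathcal B^c)^2\le c_0y .$$
Define
$$h_n(x)=\exp\Big(-n\sum_i(x_i-x_{0,i})^2\Big),\qquad\varphi_n(\zeta)=\frac1n\log|I_{h_n}(S_*-\zeta)| .$$
We have $\|h_n\|_{X_\eta}=e^{n\eta^2}$. The subharmonic functions $\varphi_n$ have three properties.

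(P1) For large $n$, $\varphi_n\le2$ on $\{|\zeta|\le r\}$. This is (3.14) with $\eta=1$.

(P2) For real $t\in[-r,r]$, $\limsup_n\varphi_n(t)\le0$. This is (3.14) with $\eta$ arbitrarily small.

(P3) For $t\in[y,r]$, $\limsup_n\sup_{[t,S_*]}\varphi_n\le-c_0t$. Indeed, Lemma 4 i) gives $\operatorname{dist}(x_0,K_{S_*-t})\ge\sqrt{c_0t}$, and (3.13) applies with $K'$ arbitrarily close to $K_{S_*-t}$.

**Step 4) Propagation of exponential smallness.** Let $|\zeta|=2y$ with $\operatorname{Im}\zeta\ne0$. Consider the upper or lower half of the disc of radius $r$ that contains $\zeta$, and its harmonic measure seen from $\zeta$. The semicircle has mass at most $C|\operatorname{Im}\zeta|/r$. On the diameter, the density is
$$\frac{|\operatorname{Im}\zeta|}\pi\Big(\frac1{|\zeta-t|^2}-\frac{r^2}{|r^2-t\zeta|^2}\Big).$$
For $y\le t\le r$, the bracket is at least $1/(9t^2)-4/r^2$. By subharmonicity, (P1)–(P3) and Fatou's lemma,
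$$\limsup_n\varphi_n(\zeta)\le|\operatorname{Im}\zeta|\Big(C'-\frac{c_0}{9\pi}\log\frac ry\Big),$$
where $C'$ depends only on $r$ and $c_0$. We choose $y$ so small that the last bracket is at most $-1$, and then fix $x_0$.

For $|\zeta'|\le y$, the Poisson kernel of the disc of radius $2y$ lies between $1/3$ and $3$. Hence
$$\varphi_n(\zeta')\le\frac1{2\pi}\int_0^{2\pi}\Big(3\varphi_n^+-\frac13\varphi_n^-\Big)(2ye^{i\theta})\,d\theta .$$
By Fatou's lemma, the upper limit of the right side is at most $-4y/(3\pi)$. Together with (P3) at $t=y$, this gives $c_1>0$ such that
$$\sup_{[0,S_*]}|I_{h_n}|\le e^{-c_1n}\quad\text{for large }n. \tag{3.15}$$

**Step 5) Conclusion.** Choose $U(x_0)<S<S'<S_*$, and take $\widetilde F$ from Lemma 5. Let $\widetilde I_n(s)=\int_0^sb_{h_n}$, with $b_{h_n}$ defined for $\widetilde F$. By Proposition 3, $\widetilde I_n=I_{h_n}$ on $[0,S]$. By (3.7), $|\widetilde I_n(s)|\le Cn^ke^{s/R}$ for all $s\ge0$.

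Take $z=S/(c_1n)$. An integration by parts and (3.15) give
$$\widetilde\mu_z(h_n)=z^{-2}\int_0^\infty e^{-s/z}\widetilde I_n(s)\,ds\le Cn^{k+1}e^{-c_1n}.$$
On the other hand, $\widetilde\mu_z(h_n)\ge e^{-n\rho^2}\widetilde\mu_z(B(x_0,\rho))$. By (3.12), the two bounds imply
$$c_1\le\rho^2+c_1U(x_0)/S\qquad\text{for every }\rho>0 .$$
This contradicts $U(x_0)<S$, and proves ii). The final equivalence follows from ii) and Theorem 1. ∎

## 4 Application to arbitrary coupling, examples

### 4.1 Summation at every coupling strength

We add the parabolic Hörmander condition.

**(H-iv)** The fields $\sigma_1,\dots,\sigma_q$ and their iterated Lie brackets with $F,\sigma_1,\dots,\sigma_q$ span $\mathbb R^d$ at every point.

**Theorem 3.** *Assume (H-i)–(H-iv). Then (1.2) has a unique stationary distribution $\mu_z$ for every $z>0$. For $h\in\mathcal A$, the map $z\mapsto\mu_z(h)$ is real-analytic on $(0,\infty)$, and*
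$$\mu_z(h)=\lim_{\delta\downarrow0}\int_0^\infty\frac{e^{-t}\,\widehat h(zt)}{\Gamma(1+\delta t)}\,dt\qquad\text{for every }z>0. \tag{4.1}$$
*For fixed $z$ and $h$, the error is $O(\delta)$.*

We use the following classical facts. Under (H-iv) and for $z>0$, the semigroup is strong Feller and the formal adjoint $L_z^*$ is hypoelliptic. Moreover, for every compact $K$ there is $\tau>0$ such that
$$\|p\|_{H^\tau}\le C\big(\|p\|_\Sigma+\|F\cdot\nabla p\|_\Sigma'\big),\qquad p\in C_c^\infty(K). \tag{4.2}$$
Here $\|p\|_\Sigma=\|p\|_{L^2}+\|\nabla_\Sigma p\|_{L^2}$ and $\|\cdot\|'_\Sigma$ is the dual norm [Hör67, Section 3]. Finally, for a non-explosive diffusion with smooth coefficients, a probability measure $\mu$ with $L_z^*\mu=0$ is stationary. This is Echeverría's theorem [EK86, Theorem 4.9.17].

*Proof.* **Step 1) Uniqueness.** By (H-iii) and the support theorem, $0$ lies in the support of every stationary distribution. Distinct ergodic measures of a strong Feller semigroup have disjoint supports. So $\mu_z$ is unique.

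We also need uniqueness for signed solutions:
$$L_z^*\varrho=0\ \text{ and }\ w\varrho\in L^1\quad\Longrightarrow\quad\varrho\,dx=\Big(\int\varrho\Big)\mu_z. \tag{4.3}$$
We may take $\varrho$ real, and it is smooth by hypoellipticity. By convexity,
$$L_z^*\sqrt{\varrho^2+\eta^2}\ge-\eta|\operatorname{div}F|.$$
Letting $\eta\downarrow0$ shows that $L_z^*|\varrho|$ is a non-negative measure. Test it against $\chi_n=\chi(V/n)$, with $\chi$ as in the proof of Proposition 2. Since $|L_z\chi_n|\le Cw/n$, this measure vanishes. Thus $L_z^*\varrho^\pm=0$, and Echeverría's theorem gives (4.3).

**Step 2) A Fredholm family.** Fix $z_0>0$. Put $\theta=\kappa/z_0$ and $\psi=e^{-\theta V}$. Define
$$\mathcal V=\{p:\sqrt w\,p\in L^2,\ \nabla_\Sigma p\in L^2\},\qquad\mathcal W=\{p\in\mathcal V:F\cdot\nabla p\in\mathcal V'\}.$$

The space $C_c^\infty$ is dense in both. Indeed, multiplication by $\chi_n$ converges strongly to the identity on $\mathcal V$ and on $\mathcal V'$, and $|F\cdot\nabla\chi_n|\le Cw/n$. This reduces the claim to compactly supported $p$. For such $p$ we mollify. Mollifiers commute with $\nabla_\Sigma$, and their commutators with $F\cdot\nabla$ tend strongly to zero on $L^2_{\rm loc}$ by Friedrichs' lemma.

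The operator
$$P_zp:=\psi^{-1}L_z^*(\psi p)=-F\cdot\nabla p-(\operatorname{div}F+\theta\ell)p+\frac z2\sum_i\big(\sigma_i\cdot\nabla-\theta\,\sigma_i\cdot\nabla V\big)^2p$$
is affine in $z$, and $P_z+F\cdot\nabla$ is bounded from $\mathcal V$ to $\mathcal V'$. For $p\in C_c^\infty$,
$$\operatorname{Re}\langle P_{z_0}p,p\rangle=-\frac{z_0}2\|\nabla_\Sigma p\|_{L^2}^2+\int\Big(-\theta\ell-\frac12\operatorname{div}F+\frac{\theta\kappa}2|\nabla_\Sigma V|^2\Big)|p|^2 .$$
By (H-ii), this is at most $-c\|p\|_{\mathcal V}^2+C_0\|p\|_{L^2}^2$.

By density, the inequality holds on $\mathcal W$. So $C_0-P_{z_0}:\mathcal W\to\mathcal V'$ is injective. The formal adjoint satisfies the same inequality on $C_c^\infty$. By the Hahn–Banach theorem, every $f\in\mathcal V'$ therefore equals $(C_0-P_{z_0})p$ in distributions for some $p\in\mathcal V$. The equation shows that $p\in\mathcal W$. Hence $C_0-P_{z_0}$ is an isomorphism.

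The embedding $\mathcal W\subset L^2$ is compact, by (4.2), Rellich's theorem and $w\to\infty$. Consequently
$$M_zp:=P_zp+\Big(\int p\psi\Big)\psi$$
is Fredholm of index zero from $\mathcal W$ to $\mathcal V'$ at $z=z_0$.

**Step 3) Analyticity.** We have $\langle P_zp,\psi\rangle=0$ on $C_c^\infty$, and thus on $\mathcal W$. So $M_zp=\alpha\psi$ forces $\int p\psi=\alpha$ and $P_zp=0$. For real $z>0$, (4.3) then gives $\psi p\,dx=\alpha\mu_z$.

Taking $\alpha=0$ shows that $M_{z_0}$ is injective, hence invertible. So $M_z^{-1}$ is holomorphic near $z_0$. Taking $\alpha=1$ gives
$$\mu_z(h)=\int h\psi\,M_z^{-1}\psi\,dx$$
for real $z$ near $z_0$. This proves analyticity.

**Step 4) The summation formula.** We use Mittag-Leffler's summation factor [Har49]. Fix $z>0$. For $\operatorname{Re}\lambda>z/R$, let
$$f(\lambda)=\int_0^\infty e^{-\lambda t}\,\widehat h(zt)\,dt.$$
For real $\lambda$ in this range, (3.1) gives $f(\lambda)=\lambda^{-1}\mu_{z/\lambda}(h)$. By Step 3, $f$ extends to a bounded holomorphic function on a half-strip $\{\operatorname{Re}\lambda>1-\eta,\ |\operatorname{Im}\lambda|<\eta\}$, and $f(1)=\mu_z(h)$.

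Let $\mathcal C_r$ be the Hankel contour around the negative axis, with a circle of radius $r$. Hankel's formula reads
$$\frac1{\Gamma(1+\delta t)}=\frac1{2\pi i}\int_{\mathcal C_r}e^\zeta\zeta^{-1-\delta t}d\zeta.$$
For large $r$, Fubini's theorem shows that the integral in (4.1) equals
$$\frac1{2\pi i}\int_{\mathcal C_r}\frac{e^\zeta}\zeta f(1+\delta\log\zeta)\,d\zeta .$$
If $\pi\delta<\eta/2$, we may shrink $r$ to $1$. On $\mathcal C_1$, we have $|f(1+\delta\log\zeta)-f(1)|\le C\delta|\log\zeta|$. The integral is therefore $f(1)+O(\delta)$. ∎

### 4.2 Examples and divergence

**Examples 1.**

i) *Fluid models.* Let $A+A^\top$ be positive definite, and let $\beta$ be quadratic with $x\cdot\beta(x)=0$. Then (H-i)–(H-iii) hold for every $\Sigma$, with $V=|x|^2$ and $\ell=2x\cdot Ax$. This covers finite shell models and the Galerkin truncations of the mean-zero periodic Navier–Stokes equations in dimensions two and three. With viscosity $\nu$ and fixed white-in-time forcing, a rescaling gives (1.1) with $\varepsilon=\nu^{-3/2}$. Condition (H-iv) holds when a few suitable modes are forced [EM01, Rom04]. Formula (4.1) then recovers the stationary law at every viscosity from the expansion around the Stokes flow. Our constants depend on the truncation, and we make no claim about the untruncated equations.

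ii) *Laminar states.* Add a constant force to a model in i), and move the origin to a linearly stable steady state. Then (H-ii) holds, with $V=1+|x|^2$ in the original coordinates. For elliptic noise, the expansion around this state is Borel summable for all $h\in\mathcal A$ exactly when the state is globally attracting.

iii) *Oscillators out of equilibrium.* Consider
$$dQ=P\,dt,\qquad dP=-(\nabla\Pi(Q)+P)\,dt+\sqrt z\,\Sigma_0\,dW,$$
where $\Pi$ is the sum of a positive definite quadratic form and a positive definite quartic form. Take $V=\frac12|P|^2+\Pi(Q)+\delta\,Q\cdot P$ with small $\delta>0$. Then $\ell\asymp|P|^2+|Q|^2+|Q|^4$. So (H-i)–(H-iii) hold for every $\Sigma_0$, in particular for unequal temperatures.

We finally show that ordinary summation fails. The passage from one complex example to almost every real one follows the polynomial method of Il'yashenko and Pérez-Marco [PM03].

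**Proposition 4.** *Assume (H-i), with $\beta$ quadratic. Suppose that $F$ has an invariant three-dimensional subspace on which $\dot x=F(x)$ reads*
$$\dot x_1=-\alpha_1x_1+\gamma_1x_2x_3,\quad\dot x_2=-\alpha_2x_2+\gamma_2x_3x_1,\quad\dot x_3=-\alpha_3x_3+\gamma_3x_1x_2,$$
*with $\gamma_1\gamma_2\gamma_3\ne0$. Let $h$ be a polynomial whose restriction to this subspace is $x_1^2$. Then, for Lebesgue-almost every $\Sigma\in\mathbb R^{d\times q}$,*
$$\limsup_n\big(|a_n(h)|/n!\big)^{1/n}>0 .$$

*Proof.* The coefficient $a_n(h)$ is a polynomial of degree at most $2n$ in $\Sigma$. We first evaluate it at one complex matrix. Choose complex numbers $s_i$ with $s_i^2=\gamma_i$, and set $y_1=s_2s_3x_1$, and cyclically. In these coordinates all the $\gamma_i$ equal $1$. Let $\Sigma^\circ$ have a single non-zero column, equal to $(1,1,1)$ in these coordinates. For this matrix, $G$ and $T$ commute with restriction of formal power series to the subspace. So $a_n(h)$ equals $T^n(y_1^2)(0)$ up to a fixed non-zero factor.

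Write $F\cdot\nabla=-\mathcal N+\mathcal P$, where $\mathcal N=\sum_i\alpha_iy_i\partial_{y_i}$. On series without constant term,
$$G=\sum_{j\ge0}\mathcal N^{-1}(\mathcal P\mathcal N^{-1})^j.$$
All coefficients of $G$ and $T$ in the monomial basis are non-negative. They can only decrease when each $\alpha_i$ is replaced by $\alpha=\max_i\alpha_i$.

After this replacement, we may restrict to the invariant line $y_1=y_2=y_3=y$. There $F=-\alpha y+y^2$ and $\Delta_\Sigma=\frac12\partial_y^2$. For $m\ge2$, this gives
$$Ty^m=\tfrac12\sum_{j\ge0}(m-1+j)\,\alpha^{-1-j}\,y^{m-2+j}.$$
In $T^ny^2$, keep only the contribution that goes from $y^2$ to $y^{2n-2}$ in the first step and then lowers the degree by two at each step. We obtain
$$T^n(y_1^2)(0)\ge(2n-1)!!\;2^{-n}\alpha^{2-3n}\ge n!\;2^{-n}\alpha^{2-3n}. \tag{4.4}$$

Suppose that $(|a_n(h)|/n!)^{1/n}\to0$ on a set of real matrices of positive measure. By Egorov's theorem, the convergence is uniform on a compact set $E$ of positive measure. Such a set is not pluripolar. The Bernstein–Walsh inequality [Kli91, Chapter 5] thus gives a constant $C$ with $|P(\Sigma^\circ)|\le C^{\deg P}\sup_E|P|$ for every polynomial $P$. Applied to $a_n(h)$, this contradicts (4.4). ∎

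Proposition 4 applies to the planar Navier–Stokes equations truncated to $0<|k|\le N$, for all large $N$. Choose lattice vectors with $k_1+k_2+k_3=0$ that form a nearly equilateral triangle with three distinct side lengths close to $0.8N$. Then $|k_i-k_j|>N$ for $i\ne j$. So the vorticities $\cos(k_i\cdot\xi)$ span an invariant subspace of the required form, with $\gamma_3$ a non-zero multiple of $(k_1\times k_2)(|k_1|^{-2}-|k_2|^{-2})$, and cyclically.

For $q\ge d$, almost every $\Sigma$ also satisfies (H-iv). For almost every such forcing, the series of a second moment diverges at every non-zero coupling, and (4.1) still recovers that moment from it exactly.
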